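# On the feasible sets covered by PCAKKT-regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A constraint qualification is a property of the functions that describe a feasible set, and one set has many descriptions. The PCAKKT-regularity condition of Andreani, Cárdenas, Ramos, Ribeiro and Secchin is strictly weaker than both quasinormality and the cone-continuity property (AKKT-regularity). We ask whether it applies to more sets, and we prove that it does not. A closed set has a local description by finitely many $C^1$ constraints that is PCAKKT-regular at a given point if, and only if, it has one that is AKKT-regular or quasinormal at that point. The tangent cone determines which alternative is available. If it is not a subspace, any description that is PCAKKT-regular, or satisfies the error bound condition, can be replaced by an AKKT-regular one. If it is a subspace, a PCAKKT-regular description is already quasinormal, unless the set is locally a $C^1$ manifold. We also prove that CAKKT-regularity and AKKT-regularity cover the same sets. Finally, we give four polynomial inequalities in $\mathbb R^3$ that satisfy the error bound condition at a point where their solution set has no PCAKKT-regular description.

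**Keywords:** Nonlinear optimization, Constraint qualifications, Sequential optimality conditions, Quasinormality, Cone-continuity property.

**AMS subject classifications:** 90C46, 90C30, 49J52

## 1 Introduction

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0,\quad g(x)\le 0, \tag{NLP}$$

with $f$, $h=(h_1,\dots,h_m)$ and $g=(g_1,\dots,g_p)$ of class $C^1$.

Each sequential optimality condition for (NLP) has a weakest constraint qualification (CQ) under which it implies the Karush-Kuhn-Tucker (KKT) conditions. For the approximate KKT (AKKT) condition, this is the cone-continuity property, or AKKT-regularity [6]. Requiring the products of multipliers and constraints to vanish leads to CAKKT-regularity [7, 8]. Controlling the signs of the dominant multipliers leads to PAKKT-regularity [2], which is implied by Hestenes' quasinormality [10].

Andreani, Cárdenas, Ramos, Ribeiro and Secchin [1] imposed both requirements on a single sequence. The resulting CQ, PCAKKT-regularity, is weaker than all those just mentioned, and it implies Abadie's CQ.

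These comparisons concern a fixed list of constraints. For instance, take the origin and the system

$$x_2=0,\qquad x_2e^{x_1}=0,\qquad x_2^2=0. \tag{1}$$

It is CAKKT-regular, and hence PCAKKT-regular, because the first component of $\nabla h(x)\lambda$ is $\lambda_2h_2(x)$. It is not AKKT-regular, since the first two gradients span $\mathbb R^2$ when $x_2\ne0$. The third constraint violates quasinormality. Yet the feasible set is a line, and it is described by the first equation alone.

This suggests the following question:

> *Which feasible sets admit a PCAKKT-regular description? Is one of them out of reach of the older CQs, however its constraints are written?*

The closest results we know concern constant rank conditions. Lu [12] showed that a set satisfying the constant rank CQ has another description satisfying the Mangasarian-Fromovitz CQ. Under the weaker CRSC condition, the inequalities whose gradients lie in the lineality space of the KKT cone are locally equalities [5].

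Work after [1] has produced further CQs for augmented Lagrangian methods. The exact CQ associated with their limit points is studied in [3], and convergence under the error bound condition is treated in [4, 11]. These results again fix the description. To our knowledge, the question above has not been considered for the CQs associated with sequential optimality conditions.

### 1.1 Contributions and organization of the paper

All descriptions are local and of class $C^1$, and all CQs are required at one given point. Section 2 contains the definitions. Our contributions are the following:

- In Section 3, *we treat points whose tangent cone is not a subspace*. There, AKKT-regularity covers every set that is covered by PCAKKT-regularity or by the error bound condition. For convex sets, and for tangent cones with interior, we characterize these sets geometrically.

- In Section 4, *we treat points whose tangent cone is a subspace*. There, a PCAKKT-regular description is quasinormal, or else the set is a manifold on which all active constraints vanish. Consequently, the Łojasiewicz-type hypothesis in the convergence theorem of [1] follows from PCAKKT-regularity at such points.

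- In Section 5, *we answer the question*. The sets covered by PCAKKT-regularity are exactly those covered by AKKT-regularity or by quasinormality. Examples show that both alternatives are needed, and that the error bound condition does cover additional sets.

Section 6 contains the conclusions.

### 1.2 Notation and terminology

We write $c=(h,g)$, and $\nabla c(x)$ is the matrix whose columns are the gradients $\nabla c_i(x)$. Multipliers belong to the cone $\Lambda:=\mathbb R^m\times\mathbb R^p_+$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $K^\circ$ is the polar of a cone $K$.

The projection of $v$ onto $\Lambda$ is denoted by $v^+$. Thus $\|v^+\|=\operatorname{dist}(v,\Lambda^\circ)$, which is subadditive and 1-Lipschitz in $v$. The infeasibility measure and its gradient are

$$\Phi(x):=\|c(x)^+\|^2,\qquad \nabla\Phi(x)=2\nabla c(x)\,c(x)^+ .$$

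For a closed set $F$, $T_F(x)$ is the tangent (contingent) cone and $N_F(x)$ is the limiting normal cone. The set is *Clarke regular* at $x$ if $N_F(x)=T_F(x)^\circ$; see [13]. Polyhedral cones are convex.

## 2 Constraint qualifications as properties of the feasible set

### 2.1 Descriptions and their regularity

Let $F\subset\mathbb R^n$ be closed and $x^*\in F$. A *description* of $F$ at $x^*$ is a map $c=(h,g)$, of class $C^1$ near $x^*$, such that $F$ coincides with $\{h=0,\ g\le0\}$ near $x^*$. The numbers $m$ and $p$ are finite but arbitrary.

Inactive inequalities affect neither the set near $x^*$ nor the conditions below. We discard them and translate, so that

$$x^*=0,\qquad c(0)=0 .$$

The KKT cone of the description is $K:=\nabla c(0)\Lambda$. It is polyhedral, and $T_F(0)\subset K^\circ$.

**Definition 1.** *Consider sequences satisfying*

$$x^k\to0,\qquad \lambda^k\in\Lambda,\qquad \nabla c(x^k)\lambda^k\to\omega . \tag{2}$$

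*Put $\delta_k:=\|(1,\lambda^k)\|_\infty$ and assume, passing to a subsequence, that $\lambda^k/\delta_k$ converges. Consider also the requirements*

$$\sum_i|\lambda_i^kc_i(x^k)|\to0, \tag{3}$$

$$\lambda_i^kc_i(x^k)>0\ \text{ for all large }k,\quad\text{whenever }\lim_k|\lambda^k_i|/\delta_k>0 . \tag{4}$$

*The description is*

1. *AKKT-regular if (2) implies $\omega\in K$;*
2. *CAKKT-regular if (2) and (3) imply $\omega\in K$;*
3. *PAKKT-regular if (2) and (4) imply $\omega\in K$;*
4. *PCAKKT-regular if (2), (3) and (4) imply $\omega\in K$.*

These are the sequential forms of the definitions in [6], [7], [2] and [1], respectively. For the last one, see [1, Theorem 4].

The description is *quasinormal* if there are no $\bar\lambda\in\Lambda\setminus\{0\}$ and $x^k\to0$ such that

$$\nabla c(0)\bar\lambda=0\qquad\text{and}\qquad \bar\lambda_ic_i(x^k)>0\ \text{ whenever }\bar\lambda_i\ne0 . \tag{5}$$

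It satisfies the *error bound condition* if $\operatorname{dist}(x,F)\le C\sqrt{\Phi(x)}$ near $0$, for some $C$.

The linear independence CQ (LICQ) implies AKKT-regularity and quasinormality. AKKT-regularity implies CAKKT- and PAKKT-regularity, and each of these implies PCAKKT-regularity. Quasinormality implies PAKKT-regularity [2].

### 2.2 A common consequence of these conditions

**Definition 2.** *A description satisfies the* penalty condition *if $\omega\in K$ whenever*

$$x^k\to0,\qquad\rho_k\ge0,\qquad\rho_k\nabla\Phi(x^k)\to\omega,\qquad\rho_k\Phi(x^k)\to0 . \tag{6}$$

The next lemma collects standard arguments. The link between (7) and the error bound condition is due to [4]; see also [11].

**Lemma 1.**

(a) *PCAKKT-regularity implies the penalty condition.*

(b) *Each of quasinormality and the error bound condition implies that, for some $C$,*

$$\sqrt{\Phi(x)}\le C\|\nabla\Phi(x)\|\quad\text{near }0. \tag{7}$$

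*In turn, (7) implies the penalty condition.*

(c) *Under the penalty condition, $T_F(0)=K^\circ$ and $F$ is Clarke regular at $0$.*

*Proof.* (a) Given (6), the multipliers $\lambda^k:=2\rho_kc(x^k)^+$ satisfy (2) and (3). They also satisfy (4), because $\lambda_i^k\neq0$ implies $\lambda_i^kc_i(x^k)>0$.

(b) If (7) fails, there are infeasible points $x^k\to0$ with $\nabla\Phi(x^k)/\sqrt{\Phi(x^k)}\to0$. A limit $\bar\lambda$ of the unit vectors $c(x^k)^+/\sqrt{\Phi(x^k)}$ then satisfies (5) along a subsequence. Hence quasinormality implies (7).

Now assume the error bound condition, and let $x'$ be a point of $F$ nearest to $x$. We have $\langle c(x)^+,c(x')\rangle\le0$ and $\langle c(x)^+,c(x)\rangle=\Phi(x)$. Linearizing $c$ at $x$ gives, as $x\to0$,

$$\Phi(x)\le\tfrac12\|\nabla\Phi(x)\|\,\|x'-x\|+o\big(\sqrt{\Phi(x)}\,\|x'-x\|\big).$$

Since $\|x'-x\|=O(\sqrt{\Phi(x)})$, (7) follows.

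Finally, (6) and (7) imply that the multipliers $2\rho_kc(x^k)^+$ are bounded. So $\omega\in K$.

(c) Let $v$ be a proximal normal to $F$ at a point $\bar x$ near $0$. For large $C$, the function $-\langle v,x-\bar x\rangle+C\|x-\bar x\|^2$ has $\bar x$ as its unique minimizer on $F$. Add $\rho\Phi$ and minimize over a small closed ball centered at $\bar x$. As $\rho\to\infty$, the minimizers $x_\rho$ tend to $\bar x$, and

$$\rho\Phi(x_\rho)\le\langle v,x_\rho-\bar x\rangle\to0,\qquad \rho\nabla\Phi(x_\rho)=v-2C(x_\rho-\bar x)\to v .$$

Limiting normals are limits of proximal normals, so a diagonal argument gives $N_F(0)\subset K$. By [13, Theorems 6.26 and 6.28], $N_F(0)^\circ\subset T_F(0)$. Hence $K^\circ\subset T_F(0)\subset K^\circ$. It follows that $N_F(0)\subset K=T_F(0)^\circ\subset N_F(0)$. ∎

Thus, under any of our CQs, $K=T_F(0)^\circ$ depends only on the set. In particular, $K$ is a subspace exactly when $T_F(0)$ is.

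## 3 Points whose tangent cone is not a subspace

**Definition 3.** *Let $G\ge0$ be a $C^1$ function near $0$ whose zero set coincides with $F$ near $0$. We call $G$ a* defining function adapted to *a closed cone $K$ if every limit of $\nabla G(x^k)/\|\nabla G(x^k)\|$, with $x^k\to0$ and $\nabla G(x^k)\ne0$, belongs to $K$.*

Note that $\nabla G$ vanishes on $F$, where $G$ attains its minimum.

### 3.1 Auxiliary results

In this subsection we fix a description whose cone $K$ is not a subspace. Then the opposite of some generator of $K$ lies outside $K$. After renumbering the inequalities,

$$a:=\nabla g_1(0)\in K,\qquad -a\notin K . \tag{8}$$

The penalty condition controls the direction of $\nabla\Phi$ only where $\|\nabla\Phi\|/\Phi$ is large. A weight takes care of the remaining points, so no Łojasiewicz-type assumption is needed.

**Lemma 2.** *If the penalty condition holds, then $F$ has a defining function adapted to $K$.*

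*Proof.* Write $t=g_1(x)$ and $b=\|x\|^2$, and define

$$\chi(x):=\frac{t}{(t^2+b^2)^{1/4}}\quad(x\ne0),\qquad\chi(0):=0,\qquad G:=(1+\chi)\Phi .$$

Since $|\chi|\le|t|^{1/2}\to0$, near $0$ the function $G$ is nonnegative and has zero set $F$.

The partial derivatives of $\chi$ with respect to $t$ and $b$ are

$$\ell(x):=\frac{t^2/2+b^2}{(t^2+b^2)^{5/4}}\qquad\text{and}\qquad-\frac{tb/2}{(t^2+b^2)^{5/4}} .$$

The second is at most $\ell(x)$ in absolute value. Therefore, as $x\to0$,

$$\nabla\chi(x)=\ell(x)\,(a+o(1)),\qquad \ell(x)\to\infty,\qquad \ell(x)\le1/\|x\| .$$

For $x\neq0$ we have $\nabla G=(1+\chi)\nabla\Phi+\Phi\nabla\chi$. Since $\Phi(x)=O(\|x\|^2)$, it follows that $G$ is $C^1$, with $\nabla G(0)=0$.

Let $x^k\to0$ with $\nabla G(x^k)\ne0$. Then $x^k\notin F$, and we may put

$$\rho_k:=\big(\|\nabla\Phi(x^k)\|+\ell(x^k)\Phi(x^k)\big)^{-1}.$$

Along a subsequence, $\rho_k\nabla\Phi(x^k)\to v$ and $\rho_k\ell(x^k)\Phi(x^k)\to s\ge0$, with $\|v\|+s=1$. Moreover, $\rho_k\Phi(x^k)\le1/\ell(x^k)\to0$. So $v\in K$ by the penalty condition, and

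$$\rho_k\nabla G(x^k)\to v+sa\in K .$$

This limit is nonzero by (8). Hence the normalized gradients converge, along the subsequence, to an element of $K$. ∎

AKKT-regularity can fail when large multiples of the gradients almost cancel and leave a remainder outside $K$. We now tilt every constraint slightly toward $a$, so that the remainder points into $K$.

**Lemma 3.** *If $F$ has a defining function $G$ adapted to $K$, then $F$ has an AKKT-regular description.*

*Proof.* Replace each equality by two inequalities. This does not change $K$, and we write the resulting list as $g_1,\dots,g_N$.

Let $\varepsilon(r)$ be the supremum, over $\|x\|\le r$, of the numbers $\|\nabla g_j(x)-\nabla g_j(0)\|$ and, where $\nabla G(x)\neq0$, of $\operatorname{dist}(\nabla G(x)/\|\nabla G(x)\|,K)$. Then $\varepsilon(r)\to0$ as $r\to0$. Choose a continuous, strictly increasing function $\eta$ on $[0,\infty)$ such that

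$$\eta(0)=0,\qquad\eta(r^2)\ge\sqrt{\varepsilon(r)}\quad\text{for small }r .$$

Define

$$\varphi(t):=\int_0^t\eta(|s|)\,ds,\qquad\tau(x):=\varphi\big(g_1(x)+\|x\|^2\big)+\varphi\big(g_1(x)-\|x\|^2\big).$$

The function $\varphi$ is odd, increasing and $C^1$. Hence $\tau\le0$ wherever $g_1\le0$, and in particular on $F$. Also, $\tau(0)=0$ and $\nabla\tau(0)=0$. Consequently, the system

$$G(x)\le0,\qquad g_j(x)+\tau(x)\le0\quad(j=1,\dots,N) \tag{9}$$

is a description of $F$, and its KKT cone is $K$. We claim that it is AKKT-regular.

Put

$$q(x):=\eta\big(\big|g_1(x)+\|x\|^2\big|\big)+\eta\big(\big|g_1(x)-\|x\|^2\big|\big).$$

One of the two arguments is at least $\|x\|^2$, so $q(x)\ge\eta(\|x\|^2)$. Thus, as $x\to0$ with $x\neq0$,

$$\nabla\tau(x)=q(x)\,(a+o(1)),\qquad\varepsilon(\|x\|)=o(q(x)). \tag{10}$$

Let $x^k\to0$ and $\mu^k\ge0$ satisfy

$$\omega^k:=\mu_0^k\nabla G(x^k)+\sum_{j=1}^N\mu_j^k\nabla g_j(x^k)+s_k\nabla\tau(x^k)\to\omega,\qquad s_k:=\sum_{j=1}^N\mu_j^k .$$

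If $x^k=0$ then $\omega^k\in K$, so we may assume $x^k\ne0$. The displayed equation shows that $\|\mu_0^k\nabla G(x^k)\|=O(1+s_k)$. Therefore the sum of the first two terms of $\omega^k$ lies within $O\big(\varepsilon(\|x^k\|)(1+s_k)\big)$ of some $v^k\in K$. By (10),

$$\omega^k=v^k+s_kq(x^k)\,a+e^k,\qquad\|e^k\|=o\big(1+s_kq(x^k)\big). \tag{11}$$

By (8), there is $d\in K^\circ$ with $\langle a,d\rangle=-1$. Taking the inner product of (11) with $d$ gives

$$s_kq(x^k)\le-\langle\omega^k,d\rangle+o\big(1+s_kq(x^k)\big).$$

So $s_kq(x^k)$ is bounded, and hence $e^k\to0$. Since $v^k+s_kq(x^k)a\in K$, we conclude that $\omega\in K$. ∎

### 3.2 Equivalence of the regularity conditions

**Theorem 1.** *Suppose that $T_F(0)$ is not a subspace. The following are equivalent:*

(a) *$F$ has an AKKT-regular description at $0$;*

(b) *$F$ has a PCAKKT-regular description at $0$;*

(c) *$F$ has a description at $0$ that satisfies the penalty condition;*

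(d) *$T_F(0)$ is polyhedral, and $F$ has a defining function adapted to $T_F(0)^\circ$.*

*All of them hold if some description satisfies the error bound condition.*

*Proof.* Clearly (a) implies (b). By Lemma 1, (b) implies (c), and so does the error bound condition. By Lemmas 1(c) and 2, (c) implies (d).

Assume (d). Let $G$ be the defining function, and let $a_1,\dots,a_N$ generate $T_F(0)^\circ$. By the definition of the tangent cone, there is a continuous increasing function $\eta$ with $\eta(0)=0$ such that $\langle a_j,x\rangle\le\eta(\|x\|)\|x\|$ for all $j$ and all $x\in F$ near $0$.

The function $\psi(x):=\int_0^{2\|x\|}\eta(s)\,ds$ is $C^1$. It satisfies $\nabla\psi(0)=0$ and $\psi(x)\ge\eta(\|x\|)\|x\|$. Hence

$$G(x)\le0,\qquad\langle a_j,x\rangle-\psi(x)\le0\quad(j=1,\dots,N)$$

is a description of $F$. Its KKT cone is $T_F(0)^\circ$, which is not a subspace. Lemma 3 gives (a). ∎

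The assumption on the tangent cone can always be met by adding one nonnegative variable.

**Corollary 1.** *If $F$ has a description at $0$ that is PCAKKT-regular or satisfies the error bound condition, then $F\times\mathbb R_+$ has an AKKT-regular description at the origin.*

*Proof.* Add the constraint $-t\le0$ in a new variable $t$. The infeasibility measure becomes $\Phi(x)+\max\{0,-t\}^2$, and the KKT cone becomes $K\times\mathbb R_-$. So the penalty condition is inherited. The tangent cone $T_F(0)\times\mathbb R_+$ is not a subspace, and Theorem 1 applies. ∎

For two broad classes of sets, the criterion is purely geometric.

**Corollary 2.** *Suppose that $F$ is convex, or that $T_F(0)$ has nonempty interior. The following are equivalent:*

(a) *$F$ has an AKKT-regular description at $0$;*

(b) *$F$ has a PCAKKT-regular description at $0$;*

(c) *$F$ is Clarke regular at $0$ and $T_F(0)$ is polyhedral.*

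*Proof.* By Lemma 1, we only need to show that (c) implies (a). Put $K:=T_F(0)^\circ=N_F(0)$ and $d_F:=\operatorname{dist}(\cdot,F)$.

Suppose first that $T_F(0)$ is a subspace. If $F$ is convex, then $0$ lies in its relative interior. If $T_F(0)$ has interior, then $N_F(0)=\{0\}$, so $0$ is an interior point of $F$. In both cases $F$ is locally affine, and (a) holds.

Otherwise, we verify Theorem 1(d). If $F$ is convex, take $G=d_F^2$. Its gradient at $x$ is normal to $F$ at the projection of $x$, so $G$ is adapted to $K$.

If $T_F(0)$ has interior, apply the standard smoothing of Lipschitz functions by local mollification and a partition of unity (see, e.g., [9]). It gives a smooth function $D$ on $\mathbb R^n\setminus F$ with $|D-d_F|\le d_F/2$, such that $\nabla D(x)$ lies within $d_F(x)$ of the closed convex hull of the gradients of $d_F$ in the ball of radius $d_F(x)/2$ about $x$. These gradients are unit proximal normals to $F$. Hence every limit of $\nabla D(x)$ as $x\to0$ lies in the convex hull of the unit vectors of $K$. This hull is a compact subset of $K\setminus\{0\}$, because $K$ is pointed. Therefore $G:=D^2$, extended by zero on $F$, is a $C^1$ defining function adapted to $K$. ∎

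## 4 Points whose tangent cone is a subspace

Throughout this section we fix a description whose cone $K$ is a subspace. We put $V:=K^\perp$ and write $x=y+z$, with $y\in V$ and $z\in K$. The sets $y+K$ are called *fibers*.

Besides $\Phi$, we use the infeasibility measure of the *reversed* system $h=0$, $g\ge0$:

$$\Psi(x):=\|(-c(x))^+\|^2,\qquad\nabla\Psi(x)=-2\nabla c(x)\,(-c(x))^+ .$$

The plan is to find, in every nearby fiber, both a zero of $\Phi$ and a zero of $\Psi$. These two points must coincide, which forces $F$ to be a graph over $V$.

### 4.1 Auxiliary results

**Lemma 4.** *There are $C>0$ and a closed ball $B$ centered at $0$, on which the description is valid and $\|c\|\le1$, such that:*

(a) *for all $x=y+z$ and $x'=y'+z'$ in $B$,*

$$\|z-z'\|\le\|y-y'\|+C\,\|(c(x)-c(x'))^+\| ;$$

(b) *for all $x\in B$ and $w\in K$, there is $\nu\in\Lambda$ with $\nabla c(x)\nu-w\in V$ and $\|\nu\|\le C\|w\|$.*

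*Proof.* (a) The vector $(\nabla c(0)^Tz)^+$ vanishes only if $z\in K^\circ=V$. So there is $\kappa>0$ with $\|(\nabla c(0)^Tz)^+\|\ge2\kappa\|z\|$ for all $z\in K$. Also, $\nabla c(0)^T$ vanishes on $V$. Hence, on a small ball, $c(x)-c(x')$ differs from $\nabla c(0)^T(z-z')$ by at most $\kappa\|x-x'\|$. This gives

$$\|(c(x)-c(x'))^+\|\ge\kappa\|z-z'\|-\kappa\|y-y'\| .$$

(b) The vectors of a basis of $K$, and their opposites, lie in $\nabla c(0)\Lambda$. Thus there is $C_0$ such that every $w\in K$ equals $\nabla c(0)\nu$ for some $\nu\in\Lambda$ with $\|\nu\|\le C_0\|w\|$. Shrink $B$ so that $C_0\|\nabla c(x)-\nabla c(0)\|\le1/2$ on $B$.

Starting from $w_0=w$, choose such a $\nu_l$ for $w_l$, and let $w_{l+1}$ be the projection of $w_l-\nabla c(x)\nu_l$ onto $K$. Then $\|w_{l+1}\|\le\|w_l\|/2$, and $\nu:=\sum_l\nu_l$ has the required properties. ∎

The next lemma turns fibers without zeros into approximate multipliers.

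**Lemma 5.** *Let $E$ be $\Phi$ or $\Psi$. Let $\bar\lambda\in\Lambda$, possibly zero, have support $S$, and suppose that $0$ lies in the closure $\overline M$ of*

$$M:=\{x\in\operatorname{int}B\mid\bar\lambda_ic_i(x)>0\text{ for all }i\in S\}.$$

*Suppose that $y^k\to0$ in $V$ and that $E$ has no zero in $\overline M\cap(y^k+K)$. Then, for large $k$, there are $x^k\in M$, $\rho_k>0$ and $\alpha^k\in\Lambda$ such that:*

1. *$x^k\to0$, $\ \rho_kE(x^k)\to0$ and $\sum_i|\alpha_i^kc_i(x^k)|\to0$;*
2. *$\operatorname{sign}\alpha_i^k=\operatorname{sign}\bar\lambda_i$ for all $i$;*
3. *$\nabla c(x^k)\alpha^k-\rho_k\nabla E(x^k)$ is a unit vector of $V$.*

*Proof.* Fix $k$ and put $r:=\|y^k\|$. We have $r>0$, because $0\in\overline M$ and $E(0)=0$. By compactness, we may choose $\sigma>0$ such that $e^2\sigma\le r^2$ and $E>e^2\sigma$ on $\overline M\cap(y^k+K)$. For $\epsilon>0$, define

$$\Theta_0(x):=\|y-y^k\|+r\log\Big(1+\frac{E(x)}\sigma\Big),\qquad\Theta(x):=\Theta_0(x)-\epsilon\sum_{i\in S}\log|c_i(x)| .$$

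Since $\Theta_0(0)=r$, some point of $M$ satisfies $\Theta_0<2r$. So we may fix $\epsilon\in(0,r]$ such that

$$L:=\{x\in M\mid\Theta(x)\le2r\}$$

is nonempty.

All the terms of $\Theta$ are nonnegative. Hence every $x\in L$ satisfies

$$\|y\|\le3r,\qquad E(x)\le e^2\sigma,\qquad|c_i(x)|\ge e^{-2r/\epsilon}\quad(i\in S).$$

The second inequality gives $y\ne y^k$. Lemma 4(a), applied to $x$ and $0$ in the appropriate order, gives $\|z\|\le3r+Cr$. Thus, for large $k$, $L$ is a compact subset of the open set $M$, and $\Theta$ is $C^1$ near $L$.

Let $x^k$ minimize $\Theta$ on $L$. It also minimizes $\Theta$ on $M$, so $\nabla\Theta(x^k)=0$. The gradient of $x\mapsto\|y-y^k\|$ at $x^k$ is a unit vector of $V$. Therefore item 3 holds with

$$\rho_k:=\frac r{\sigma+E(x^k)},\qquad\alpha_i^k:=\frac{\epsilon}{c_i(x^k)}\ \ (i\in S),\qquad\alpha_i^k:=0\ \ (i\notin S).$$

Item 2 holds because $x^k\in M$, and it implies $\alpha^k\in\Lambda$. Item 1 follows from $\|x^k\|=O(r)$, $\rho_kE(x^k)\le r$ and $\epsilon\le r$. ∎

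### 4.2 Rigidity of regular descriptions

**Theorem 2.** *Suppose that $K$ is a subspace and that the description is either*

(a) *CAKKT-regular, or*

(b) *PCAKKT-regular but not quasinormal.*

*Then $c$ vanishes on $F$ near $0$. Moreover, if $\{\nabla c_i(0)\}_{i\in J}$ is a basis of $K$, then $F$ coincides near $0$ with the $C^1$ manifold $\{x\mid c_i(x)=0,\ i\in J\}$.*

*Proof.* In both cases the description is PCAKKT-regular. We repeatedly use that unit vectors of $V$ can accumulate only outside $K$.

*Step 1: every fiber near $0$ meets $F\cap B$.* Otherwise, apply Lemma 5 with $E=\Phi$ and $\bar\lambda=0$. The vectors $\rho_k\nabla\Phi(x^k)$ are unit vectors of $V$, and $\rho_k\Phi(x^k)\to0$. This contradicts Lemma 1(a).

We draw a consequence. Let $x\in B$ lie in a fiber near $0$, and let $x'$ be any point of $F\cap B$ in the same fiber. Since $c(x')^+=0$, subadditivity gives $\|(c(x')-c(x))^+\|\le\sqrt{\Psi(x)}$. By Lemma 4(a),

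$$\|x-x'\|\le C\sqrt{\Psi(x)} . \tag{12}$$

Now $\|c(x)^+\|\le\|c(x)-c(x')\|$ and $\|c(x)\|\le\|c(x)^+\|+\sqrt{\Psi(x)}$. As $c$ is Lipschitz on $B$, there is a constant $C_1$ such that

$$\|c(x)\|\le C_1\sqrt{\Psi(x)} . \tag{13}$$

*Step 2: every fiber near $0$ contains a zero of $\Psi$ in $B$.* Suppose not. In case (a), take $\bar\lambda=0$. In case (b), take $\bar\lambda\ne0$ as in (5). In either case, Lemma 5 applies with $E=\Psi$.

Put $\beta^k:=2\rho_k(-c(x^k))^+\in\Lambda$. Then

$$v^k:=\nabla c(x^k)(\alpha^k+\beta^k)$$

is a unit vector of $V$. By (13),

$$\gamma_k:=\|\beta^k\|\,\|c(x^k)\|\le2C_1\rho_k\Psi(x^k)\to0 . \tag{14}$$

So $\alpha^k+\beta^k$ satisfies (3). In case (a), this contradicts CAKKT-regularity.

In case (b), the entries of $\beta^k$ have the wrong signs for (4). Since (4) concerns only the dominant entries, we hide $\beta^k$ behind a larger multiple of $\bar\lambda$. The same effect occurs in [1, Example 1].

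We have $c(x^k)\ne0$, because $x^k\in M$ and $S\neq\emptyset$. Define $t_k:=(\sqrt{\gamma_k}+1/k)/\|c(x^k)\|$. By (14),

$$t_k\|c(x^k)\|\to0,\qquad\|\beta^k\|=o(t_k). \tag{15}$$

Since $\nabla c(x^k)\bar\lambda\to0$, Lemma 4(b) provides $\nu^k\in\Lambda$ with $\nu^k\to0$ and

$$w^k:=t_k\nabla c(x^k)(\bar\lambda+\nu^k)\in V .$$

The identity $v^k=2(v^k+w^k)-(v^k+2w^k)$ shows that $\|v^k+\theta_kw^k\|\ge1/3$ for some $\theta_k\in\{1,2\}$. Set

$$\xi^k:=\alpha^k+\beta^k+\theta_kt_k(\bar\lambda+\nu^k),\qquad\lambda^k:=\frac{\xi^k}{\|v^k+\theta_kw^k\|}\in\Lambda .$$

Then $\nabla c(x^k)\lambda^k$ is a unit vector of $V$. Condition (3) follows from Lemma 5, (14) and (15).

To check (4), write

$$\xi^k=\alpha^k+\theta_kt_k\bar\lambda+o(t_k).$$

For $i\in S$, the numbers $\alpha_i^k$ and $\bar\lambda_i$ have the same sign. Hence, for large $k$, $\xi_i^k$ has that sign too, and $|\xi_i^k|\ge t_k|\bar\lambda_i|/2$. As $x^k\in M$, we get $\lambda_i^kc_i(x^k)>0$. For $i\notin S$, we have $\xi_i^k=o(t_k)$, so

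$$\frac{|\lambda_i^k|}{\delta_k}\le\frac{|\xi_i^k|}{\|\xi^k\|_\infty}\to0 .$$

Thus a subsequence satisfies (2), (3) and (4) with $\omega\notin K$. This contradicts PCAKKT-regularity.

*Step 3: conclusion.* For small $y\in V$, let $\hat x(y)\in B$ be a zero of $\Psi$ in $y+K$. By (13), $c(\hat x(y))=0$. By (12), $\hat x(y)$ is the only point of $F\cap B$ in its fiber. By Lemma 4(a), $\|\hat x(y)\|\le2\|y\|$.

By the implicit function theorem, the set $\{c_i=0,\ i\in J\}$ is, near $0$, a $C^1$ graph over $V$. It contains the points $\hat x(y)$, and so it coincides with $F$ near $0$. ∎

Theorem 6 of [1] states that a feasible limit point $x^*$ of the safeguarded augmented Lagrangian method is a KKT point under two hypotheses. One is PCAKKT-regularity. The other is the *generalized Łojasiewicz inequality* $\Phi\le\phi\,\|\nabla\Phi\|$ near $x^*$, with $\phi$ continuous and $\phi(x^*)=0$.

**Corollary 3.** *If $K$ is a subspace, in particular if there are only equality constraints, then PCAKKT-regularity implies (7). Hence it implies the generalized Łojasiewicz inequality.*

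*Proof.* If the description is quasinormal, apply Lemma 1(b). Otherwise, Step 3 above and Lemma 4(a) give $\|x-\hat x(y)\|\le C\sqrt{\Phi(x)}$ near $0$. This is the error bound condition, and Lemma 1(b) applies again. Finally, (7) gives the required inequality with $\phi$ a multiple of $\sqrt\Phi$. ∎

## 5 The landscape of constraint qualifications for sets

We can now answer the question of the introduction.

**Theorem 3.** *Let $F\subset\mathbb R^n$ be closed and $x^*\in F$. For $C^1$ descriptions at $x^*$, the following are equivalent:*

(a) *$F$ has a PCAKKT-regular description;*

(b) *$F$ has a PAKKT-regular description;*

(c) *$F$ has an AKKT-regular description or a quasinormal description.*

*Furthermore, $F$ has a CAKKT-regular description if, and only if, it has an AKKT-regular one.*

*Proof.* The implications from (c) to (b) and from (b) to (a) were recalled in Section 2.1.

Assume (a). If $T_F(x^*)$ is not a subspace, Theorem 1 gives an AKKT-regular description. Otherwise, $K$ is a subspace by Lemma 1. Then either the given description is quasinormal, or Theorem 2(b) gives a description that satisfies LICQ. This proves (c).

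A CAKKT-regular description is treated in the same way, using Theorem 2(a) in the subspace case. ∎

Neither alternative in (c) can be omitted.

**Example 1** (quasinormality is needed)**.** Let $F=\{(y,z)\in\mathbb R^2\mid|z|\le y^2\}$, described by $\pm z-y^2\le0$. A multiplier in (5) would have two equal positive entries, but the two constraints are never violated together. So this description is quasinormal at the origin.

The tangent cone is the $y$-axis, and $F$ is not a manifold near the origin. By Theorem 2(a), $F$ has no CAKKT-regular description, and hence no AKKT-regular one. Nevertheless, $F\times\mathbb R_+$ has an AKKT-regular description, by Corollary 1.

**Example 2** (AKKT-regularity is needed, and the error bound condition covers more)**.** Let $F\subset\mathbb R^3$ be the set of points $(y,z_1,z_2)$ with

$$z_1\le0,\qquad-z_1-y^2\le0,\qquad y^2z_1+z_2\le0,\qquad y^2z_1-z_2\le0 . \tag{16}$$

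Its sections are triangles that shrink and become thinner as $y\to0$.

The error bound condition holds at the origin. Indeed, for $|y|\le1$, first project $z_1$ onto $[-y^2,0]$, obtaining $z_1'$. Then project $z_2$ onto $[y^2z_1',-y^2z_1']$. The two moves have lengths at most $\sqrt\Phi$ and $2\sqrt\Phi$. By Lemma 1, $T_F(0)$ is the $y$-axis.

We show that *no* description $(\tilde h,\tilde g)$ of $F$ is quasinormal at the origin. Suppose that one is. Quasinormality persists at nearby feasible points, since a limit of normalized multipliers satisfying (5) at such points would satisfy (5) at the origin. By Lemma 1, for small $y\ne0$ the KKT cone at $P_y:=(y,0,0)$ is therefore

$$T_F(P_y)^\circ=\operatorname{cone}\{(0,y^2,1),\,(0,y^2,-1)\}.$$

This cone is pointed, so all equality gradients vanish at $P_y$. Its two extreme rays must then be generated by the gradients of two inequalities $\tilde g_i,\tilde g_j$ that are active at $P_y$. Both functions are positive at $(y,t,0)$ for small $t>0$.

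Take $y\to0$ along a sequence on which $i$ and $j$ are constant. By continuity, $\nabla\tilde g_i(0)$ and $\nabla\tilde g_j(0)$ are nonnegative multiples of $(0,0,1)$ and $(0,0,-1)$, respectively. So a nontrivial nonnegative combination of them vanishes. This gives (5), a contradiction.

Since $T_F(0)$ is a subspace and LICQ implies quasinormality, Theorem 2 shows that $F$ has no PCAKKT-regular description at the origin.

Finally, $F\times\mathbb R_+$ has an AKKT-regular description at the origin, by Corollary 1. The argument above, applied at the points $(P_y,|y|)$, shows that it has no quasinormal one.

Table 1 summarizes these results. We also use the standard fact that (7) implies the error bound condition, by Ekeland's variational principle.

| $T_F(x^*)$ | Classes of sets |
|---|---|
| not a subspace | quasinormal ⊊ error bound ⊆ AKKT = CAKKT = PAKKT = PCAKKT |
| a subspace | LICQ = AKKT = CAKKT ⊊ quasinormal = PAKKT = PCAKKT ⊊ error bound |

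*Table 1: Each name stands for the class of pairs $(F,x^*)$, in all dimensions, that have a $C^1$ description satisfying the corresponding CQ at $x^*$. AKKT-regularity and quasinormality appear in opposite orders in the two rows.*

**Remark.** Theorem 3 remains true if all descriptions are required to be semialgebraic. Theorem 2 only selects some of the given functions, and the function $G$ of Lemma 2 is semialgebraic when $c$ is. In Lemma 3, $\varepsilon(r)$ is then bounded by a positive power of $r$, so $\eta$ can be taken to be a rational power.

## 6 Conclusions

For $C^1$ descriptions at a given point, PCAKKT-regularity applies to exactly the sets already covered by AKKT-regularity or quasinormality. Its advantage is that it accepts more ways of writing those sets. This matters in practice, because an algorithm receives the constraints as they are given. The description (9) is not proposed for computation: it depends on $x^*$, it is only claimed to be $C^1$, and it need not satisfy a CQ at neighboring points.

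The error bound condition behaves differently. By Example 2, it covers a set that PCAKKT-regularity cannot cover under any description. By Theorem 1, this can happen only where the tangent cone is a subspace.

We have not determined whether Theorem 1 holds when descriptions must be of class $C^2$ or polynomial. A geometric characterization of the sets with a quasinormal description is also left open.
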